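# The Limits of Active Multi-Task RLHF: Bounded Rewards Remove the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wang (2024) study active multi-task reinforcement learning from human feedback (RLHF) with $M$ source tasks that share a $k$-dimensional representation of $d$ features. They assume bounded reward differences and sub-Gaussian features. We show that these two assumptions together force every parameter domain to have Gaussian width $O(\log d)$, and we determine how far their sample bounds can be lowered. Let $D=C^*/\varepsilon^2$, where $C^*$ is the coverage coefficient and $\varepsilon$ is the accuracy. When the relevance vector $\nu$ is known, the minimax number of source samples is $\tilde\Theta(\|\nu\|_1^2D\min\{d,D\})$, compared with their $\tilde O(\|\nu\|_1^2Dk(d+M))$. The target task can be learned with no sources from $\tilde\Theta(D\min\{d,D\})$ samples. When $\nu$ is unknown and $d\ge D^2$, we find the trade-off between source and target samples up to logarithms. In this regime, not knowing $\nu$ costs a full factor $M$, and uniform sampling is minimax optimal among all adaptive strategies.

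## 1 Introduction

Preference labels are expensive, and a new task often has few of them. Multi-task RLHF therefore borrows labels from related source tasks. An active learner also decides which sources to sample.

Chen and Wang (2024) analyze this problem when the target parameter is a combination $\sum_m\nu_m\theta_m^*$ of the source parameters. Write $S$ for $\|\nu\|_1$ and $D$ for $C^*/\varepsilon^2$. For sufficiently small $\varepsilon$, they learn an $\varepsilon$-optimal policy from $\tilde O(S^2Dk(d+M))$ source samples. If $\nu$ is unknown, they also use $\tilde O(kD)$ target samples and an instance-dependent pilot phase. They identify two gains: the shared representation lowers the target cost from $dD$ to $kD$, and active sampling improves on uniform sampling.

We ask how large these gains can be at a given accuracy. Their model takes a boundedness assumption from logistic bandits and a sub-Gaussian assumption from representation learning. Each assumption alone allows a sample complexity linear in $d$. Together they make $d$ enter only through $\min\{d,D\}$ and logarithms, for every admissible feature distribution and without any sparsity assumption.

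The table summarizes our results, omitting logarithms. Each entry in the last column is both an upper and a lower bound.

| Quantity | Chen and Wang (2024) | Minimax value |
|---|---|---|
| Source samples, known $\nu$ | $S^2Dk(d+M)$ | $S^2D\min\{d,D\}$ |
| Target samples, no sources | $Dd$ | $D\min\{d,D\}$ |
| Target samples, unknown $\nu$, unlimited source samples | $Dk$ plus pilot | $D\min\{k,D\}$ |
| Source samples, unknown $\nu$, $d\ge D^2$, target budget between $kD$ and $D^2$ | $S^2Dk(d+M)$ plus pilot | $MS^2D^2$ |

Thus, for $k\le D$, source tasks save at most a factor $\tilde O(D/k)$ in target samples, however large $d$ is. The rate in the last row is attained by uniform sampling.

### 1.1 Related Works

**Preference learning.** Zhu et al. (2023) obtain the single-task rate $C^*d/\varepsilon^2$ by pessimism, and we use their rule for turning a confidence set into a policy. Aiyer and Shao (2026) estimate average utilities of heterogeneous users from repeated comparisons. Here comparisons cannot be repeated.

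**Multi-task learning.** Chen et al. (2022) introduced active source selection. Wang et al. (2023) introduced the $\ell_1$ allocation and proved lower bounds for particular sampling rules. Our lower bounds cover all adaptive rules. Ding et al. (2026) and Cai et al. (2026) give sharp or near-sharp rates for learning shared representations. Chakraborty and Maity (2026) and Hanneke and Xu (2026) study the cost of adapting to sources whose datasets are given in advance.

**Geometry and estimation.** Our width bound is a short consequence of theorems of Talagrand and Pisier. Their combination with a trace identity goes back to Bourgain (1991), and Pisier (2016) uses related arguments for sub-Gaussian orthonormal systems. Our contribution is its statistical use and the resulting minimax rates. Logarithmic dependence on dimension is known for regression over $\ell_1$ balls (Raskutti et al., 2011) and for bounded low-degree polynomials on the cube (Eskenazis and Ivanisvili, 2022). Both settings have a distinguished basis, and ours does not.

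We also use debiasing by balancing weights (Javanmard and Montanari, 2014; Hirshberg and Wager, 2021), multilevel Monte Carlo (Giles, 2008), minimum-distance selection (Yatracos, 1985), and the second-moment method for sparse detection (Ingster et al., 2010).

### 1.2 Notations

We write $[M]=\{1,\dots,M\}$ and $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. For a random variable, $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. For a random vector, we take the supremum over unit linear forms. The Gaussian width of $T\subset\mathbb R^d$ is $w(T)=\mathbb E\sup_{t\in T}t^\top G$, where $G\sim N(0,\mathbf I)$.

The letter $c$ denotes positive absolute constants. The symbols $\lesssim$, $\asymp$ and $O$ hide factors depending only on the regularity constants of Section 2. A tilde also hides polylogarithmic factors.

## 2 Preliminaries

We use the model of Chen and Wang (2024). Tasks $1,\dots,M$ are sources and task $M+1$ is the target. Each task has its own contexts and actions, on which its reward is $r_m^*(s,a)=\phi(s,a)^\top\theta_m^*\in[0,1]$. The map $\phi$ into $\mathbb R^d$ is known.

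A sample from task $m$ consists of a feature difference $x=\phi(s,a^1)-\phi(s,a^2)$, drawn from a fixed distribution $P_m$, and a label $y\in\{0,1\}$ with
$$\mathbb P(y=1\mid x)=\mu(x^\top\theta_m^*),\qquad \mu(t)=1/(1+e^{-t}).$$
We abbreviate $\theta^*=\theta^*_{M+1}$.

**Assumption 1.** All parameters lie in a subspace of dimension at most $k$, and $\theta^*=\sum_{m=1}^M\nu_m\theta_m^*$.

**Assumption 2.** There are known domains $\Theta_m\ni\theta_m^*$ such that $|x^\top\theta|\le L$ for all $\theta\in\Theta_m$ and $x\in\operatorname{supp}P_m$. Also $\|x\|_2\le B_x$ and $\|\theta_m^*\|_2\le B_\theta$, where $B_x^2B_\theta^2\lesssim kd$.

Chen and Wang state the first bound without absolute values and use the two-sided form in their proofs.

**Assumption 3.** Let $\mathbf E_m=\mathbb E_{P_m}[\mu'(x^\top\theta_m^*)xx^\top]$. For some $\mathbf E\succ0$, we have $C_1\mathbf E\preceq\mathbf E_m\preceq C_2\mathbf E$ for all $m$. The vector $\mathbf E_m^{-1/2}\sqrt{\mu'(x^\top\theta_m^*)}\,x$ is centered and has $\psi_2$-norm at most $\rho_x$.

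We call $\kappa=1/\mu'(L)$, $\rho_x$, $1/C_1$ and $C_2$ the *regularity constants*. Our upper bounds depend polynomially on them. Our lower bounds hold already for $L=1$, $\rho_x=2$, $C_1=1/6$ and $C_2=1$.

There is $c_0\in(0,1]$, depending only on these constants, such that for every $m$, every $\Delta\in\mathbb R^d$ and $x\sim P_m$,
$$c_0\|\Delta\|_{\mathbf E}\le\mathbb E|x^\top\Delta|\le\|x^\top\Delta\|_{L_2}\le\|x^\top\Delta\|_{\psi_2}\le c_0^{-1}\|\Delta\|_{\mathbf E}.\tag{1}$$
Indeed, $1/\kappa\le\mu'(x^\top\theta_m^*)\le1/4$ gives $\|x^\top\Delta\|_{\psi_2}\le\rho_x\sqrt{\kappa C_2}\|\Delta\|_{\mathbf E}$ and $\|x^\top\Delta\|_{L_2}^2\ge4C_1\|\Delta\|_{\mathbf E}^2$. The first inequality then follows from Hölder's bound $\|X\|_{L_1}\ge\|X\|_{L_2}^3/\|X\|_{L_4}^2$.

**Learning Objective.** Let $\rho$ be the known evaluation distribution of target contexts, and let $\pi^*$ be the optimal policy. Put $\phi_\pi=\mathbb E_{s\sim\rho}\phi(s,\pi(s))$. A policy is $\varepsilon$-optimal if $(\phi_{\pi^*}-\phi_\pi)^\top\theta^*\le\varepsilon$. The coverage coefficient is $C^*=\|\phi_{\pi^*}\|_{\mathbf E^{-1}}^2$.

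The learner knows $k$, the regularity constants, and bounds $C\ge C^*$ and $S\ge\|\nu\|_1$. It does not know $P_m$ or $\mathbf E$, and it has no free unlabeled data. Throughout,
$$d\ge2,\qquad C,S\ge1,\qquad \varepsilon\le1/4,\qquad \delta\le1/2,\qquad D:=C/\varepsilon^2\ge16.$$

**Active Learners.** A learner with budgets $(N,n)$ draws at most $N$ source samples and $n$ target samples. It may choose the task for each sample using everything it has seen. It *succeeds* if, on every instance satisfying the conditions above, its policy is $\varepsilon$-optimal with probability at least $0.9$.

## 3 Algorithm and Theory

### 3.1 The Width of the Parameter Domain

**Proposition 1.** Let $X\in\mathbb R^d$ be a bounded symmetric random vector with $\mathbb EXX^\top=\mathbf I$ and $\|X\|_{\psi_2}\le\varrho$. Then
$$T=\{t:|t^\top x|\le L\text{ for all }x\in\operatorname{supp}X\}$$
satisfies $w(T)\le c\varrho L\log(2d)$.

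*Proof.* The set $T$ is a symmetric convex body. Let $\|\cdot\|_T$ be the norm with unit ball $T$. Let $f(g)\in T$ maximize $t^\top g$ over $T$, and put $\mathbf A=\mathbb E[f(G)G^\top]$. Then
$$w(T)=\operatorname{tr}\mathbf A=\mathbb E[X^\top\mathbf AX]\le L\,\mathbb E\|\mathbf AX\|_T\le c\varrho L\,\mathbb E\|\mathbf AG\|_T.$$
The first inequality is the definition of $T$, and the second is Talagrand's comparison theorem (Lemma E.1). Since $\|f(G)\|_T\le1$, Pisier's inequality (Lemma E.2) gives $\mathbb E\|\mathbf AG\|_T\le c\log(2d)$. ∎

**Remark 1.** For uniform signs and $L=1$, the set $T$ is the $\ell_1$ ball, whose width is of order $\sqrt{\log d}$. So some logarithm is necessary.

Finitely many moments cannot replace the sub-Gaussian assumption. There are symmetric $q$-wise independent sign vectors with support size $d^{O(q)}$ (Alon et al., 1986). For them, a union bound gives $\|G\|_T\le c\sqrt{dq\log d}$ with probability at least $0.9$. Taking $t=G/\|G\|_T$ shows that $w(T)\ge c\sqrt{d/(q\log d)}$.

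### 3.2 Results for the Known Task Relevance Setting

The learner may have far fewer than $d$ samples, so it cannot estimate $\mathbf E$. It instead draws *reference features* $Z=(z_1,\dots,z_p)$ from one task and sets
$$|\Delta|_Z=\frac1p\sum_{j=1}^p|z_j^\top\Delta|=\max_{v\in V}v^\top\Delta,\qquad V=\Big\{\frac1p\sum_{j=1}^pa_jz_j:a\in[-1,1]^p\Big\}.$$
Let $K_m$ be the closed convex hull of $\Theta_m\cup(-\Theta_m)$, and let $\tau=c_0/(60\sqrt D)$. Let $\mathcal N\subset K_{M+1}$ be a smallest $\tau$-net of $K_{M+1}$ in $|\cdot|_Z$.

For a finite set $\mathcal F$, form $V(\mathcal F)\subset V$ by choosing, for each pair $\theta,\theta'\in\mathcal F$, one $v$ with $v^\top(\theta-\theta')=|\theta-\theta'|_Z$. Given estimates $\Psi(v)$ of $v^\top\theta^*$, define
$$\texttt{Select}(\mathcal F,\Psi)=\arg\min_{\theta\in\mathcal F}\max_{v\in V(\mathcal F)}|v^\top\theta-\Psi(v)|.$$
Given an estimate $\hat\theta\in K_{M+1}$, the pessimistic policy is
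$$\hat\pi=\arg\max_\pi\min_{\theta\in\mathcal C}\phi_\pi^\top\theta,\qquad\mathcal C=\{\theta\in K_{M+1}:|\theta-\hat\theta|_Z\le29\tau\}.\tag{2}$$
As usual, maxima over policies are assumed to be attained.

**Algorithm 1 (known relevance).**

1. Draw $Z$ from source 1 and construct $\mathcal N$.
2. Use Lemma B.4 with weights $\nu$ to obtain estimates $\Psi(v)$ of $v^\top\theta^*$, accurate to $\tau$ for all $v\in V(\mathcal N)$.
3. Set $\hat\theta=\texttt{Select}(\mathcal N,\Psi)$ and return the policy (2).

**Theorem 1.** Fix any known $\nu$ with $\|\nu\|_1=S\ge1$.

**(a)** With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy using no target samples and
$$N=\tilde O\big(S^2D\min\{d,D\}\big)$$
source samples. Neither $M$ nor $k$ appears, even in the logarithms.

**(b)** Every successful learner satisfies
$$n+N/S^2\ge cD\min\{d,D\}\log(2+d/D).$$

**Remark 2.** No further smallness condition on $\varepsilon$ is needed, and there is no minimum sample size per source. The hidden factor does depend on $\rho_x$, whereas Chen and Wang's leading term does not. If $\rho_x$ grows with $d$, as it does for tabular features, the dimension returns through that factor.

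**Remark 3.** Chen and Wang define coverage with $\mathbf E+\lambda\mathbf I$, where their choices satisfy $\lambda\lesssim1/(DB_\theta^2)$. Our results also hold with that definition. For the upper bounds, intersect $\Theta_{M+1}$ with the ball of radius $B_\theta$, use $\|\Delta\|^2_{\mathbf E+\lambda\mathbf I}\le\|\Delta\|_{\mathbf E}^2+4\lambda B_\theta^2$, and adjust constants. For the lower bounds, note that regularization only decreases the coverage coefficient.

*Proof Sketch of Theorem 1.* By Proposition 1, maximum likelihood on $t$ samples has squared error $\tilde O(t^{-1/2})$. One debiasing step then estimates a linear functional with squared error $\tilde O(1/t)$, for every $t\ge1$. A multilevel average over randomly chosen sources estimates $v^\top\theta^*$ at cost $\tilde O(S^2D)$. A union bound over the net multiplies this by $\log|\mathcal N|=\tilde O(\min\{d,D\})$. The lower bound uses sparse rewards on the cube. Appendix B gives the proof.

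### 3.3 Results for the Unknown Task Relevance Setting

When $\nu$ is unknown, we use the sources to discard most of the net. The target samples then select among the remaining points.

**Algorithm 2 (unknown relevance, uniform sampling).**

1. Draw $Z$ from source 1 and construct $\mathcal N$.
2. Apply Lemma B.4 to each source separately, with equal sample sizes. Obtain estimates $\Psi_m(v)$ of $v^\top\theta_m^*$, accurate to $\tau/S$ for all $v\in V(\mathcal N)$.
3. Keep $\theta\in\mathcal N$ if some $\nu'$ with $\|\nu'\|_1\le S$ satisfies $|v^\top\theta-\sum_m\nu'_m\Psi_m(v)|\le2\tau$ for all $v\in V(\mathcal N)$.
4. Let $\mathcal F$ be a maximal set of kept points whose pairwise $|\cdot|_Z$-distances exceed $8\tau$.
5. Apply Lemma B.4 to the target to obtain $\Psi$, accurate to $\tau$ on $V(\mathcal F)$. Set $\hat\theta=\texttt{Select}(\mathcal F,\Psi)$ and return the policy (2).

**Theorem 2 (Upper bounds).** Suppose $\nu$ is unknown. Each of the following budgets suffices for an $\varepsilon$-optimal policy with probability at least $1-\delta$.

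**(a)** $N=\tilde O(MS^2D\min\{d,D\})$ and $n=\tilde O(kD)$, using Algorithm 2.

**(b)** $N=0$ and $n=\tilde O(D\min\{d,D\})$. In particular, maximum likelihood over $K_{M+1}$ followed by (2) needs only $n=O(D^2\log^2(2d)\log(1/\delta))$.

**Theorem 3 (Lower bounds).** Suppose $\nu$ is unknown. Every successful learner satisfies the bound of Theorem 1(b), as well as the following.

**(a)** If $2\le k\le\min\{d,M\}$, then $n\ge cD\min\{k,D\}$, whatever the value of $N$.

**(b)** For all $k,M\ge1$,
$$n+\frac{N}{MS^2}\ge cD\min\{\sqrt d,D\}\log(2+d/D^2).$$

**Corollary 1.** Let $d\ge D^2$ and $2\le k\le\min\{M,D\}$. Up to logarithmic factors in the entries and thresholds, the smallest successful source budget is as follows.

| Target budget | Known $\nu$ | Unknown $\nu$ |
|---|---|---|
| $n\ll kD$ | $S^2D^2$ | no finite budget suffices |
| $kD\ll n\ll D^2$ | $S^2D^2$ | $MS^2D^2$, attained by uniform sampling |
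| $n\gg D^2$ | $0$ | $0$ |

**Remark 4.** These bounds are consistent with Chen and Wang's theorem. Their pilot costs at least $C_\theta^2Mk(d+M)$ source samples, where $C_\theta$ measures the conditioning of the sources. This is a lower-order term for a fixed instance as $\varepsilon\to0$. On the instances of Theorem 3(b), however, $C_\theta\asymp S\sqrt D$. When $M\ge d$ and $k\ll\min\{\sqrt d,D\}$, no algorithm attains their leading terms uniformly over instances. Active sampling can still help on favorable instances.

*Proof Sketch of Theorems 2 and 3.* Every kept point is close to the source subspace, so $\log|\mathcal F|=\tilde O(k)$. For Theorem 3(b), we hide a sparse target direction in a source that the learner rarely samples. If $d\ge D^2$, detecting this direction costs as much as estimating it, up to logarithms, even with help from the target samples. The learner therefore gets no early indication of which source to sample. Appendices C and D give the proofs.

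## 4 Conclusion

Bounded reward differences and sub-Gaussian features cap the effective dimension of multi-task RLHF at $\tilde O(C^*/\varepsilon^2)$. This determines, up to logarithms and at every accuracy, the source complexity under known relevance and the target complexity with or without sources. It also shows that active source selection has no polynomial minimax advantage when $d\ge D^2$.

Three questions remain. For unknown relevance and $d<D^2$, our source bounds do not match in general. The exact logarithmic factors are open, starting with the gap between $\sqrt{\log d}$ and $\log d$ in Proposition 1. Finally, Algorithms 1 and 2 search over nets, and we make no claim about their running time.

## Appendix A: Notations

Put $W=\log(2d)$ and $\boldsymbol\Sigma_m=\mathbb E_{P_m}xx^\top$. The log-likelihood is $\ell(t,y)=y\log\mu(t)+(1-y)\log(1-\mu(t))$.

The bound $|x^\top\theta|\le L$ extends from $\Theta_m$ to $K_m$. By (1), $K_m$ is therefore compact, with $\mathbf E$-radius at most $L/c_0$. Apply Proposition 1 to $\boldsymbol\Sigma_m^{-1/2}x$ multiplied by an independent sign. This gives
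$$w(\boldsymbol\Sigma_m^{1/2}K_m)\lesssim W.\tag{3}$$

The distortion of the reference features on task $m$ is
$$\xi_m=\sup_{\Delta\in2K_m}\big||\Delta|_Z-\mathbb E|z^\top\Delta|\big|,$$
where $z$ is a fresh draw from the reference distribution. For $\Delta\in2K_m$ and $\theta\in K_m$, (1) gives
$$c_0\|\Delta\|_{\mathbf E}-\xi_m\le|\Delta|_Z\le c_0^{-1}\|\Delta\|_{\mathbf E}+\xi_m,\qquad|\theta|_Z\le c_0^{-2}L+\xi_m.\tag{4}$$

## Appendix B: Proof of Theorem 1

### B.1 Auxiliary Lemmas

**Lemma B.1 (Consequences of small width).** The following hold for all $m,m'\in[M+1]$, $t\ge1$ and $q\ge1$.

(i) Let $(x_i,y_i)_{i\le t}$ be samples from task $m'$. If $g(\cdot,y)$ is 1-Lipschitz and $g(0,y)=0$, then
$$\Big\|\sup_{\Delta\in2K_m}\Big|\frac1t\sum_ig(x_i^\top\Delta,y_i)-\mathbb Eg(x^\top\Delta,y)\Big|\Big\|_{L_q}\lesssim W\sqrt{q/t}.$$
In particular, $\|\xi_m\|_{L_q}\lesssim W\sqrt{q/p}$.

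(ii) The maximum likelihood estimator $\tilde\theta$ over $K_m$, computed from $t$ samples of task $m$, satisfies
$$\big\|\,\|\tilde\theta-\theta_m^*\|_{\mathbf E}^2\,\big\|_{L_q}\lesssim W\sqrt{q/t}.$$

(iii) There is a deterministic $H\asymp\min\{DW^2,d\log D\}$ such that $\log|\mathcal N|\le H$ whenever $\xi_{M+1}\le\tau/2$.

*Proof.* (i) Let $\sigma_i$ be independent signs. By (1), $Y=t^{-1/2}\sum_i\sigma_i\boldsymbol\Sigma_m^{-1/2}x_i$ has $\psi_2$-norm $O(1)$. By Lemma E.4, the left side is at most $8t^{-1/2}$ times the $L_q$-norm of $\sup_{u\in\boldsymbol\Sigma_m^{1/2}K_m}u^\top Y$. Now apply Lemma E.1 and (3).

(ii) The score has conditional mean zero at $\theta_m^*$, and $-\partial_t^2\ell\ge1/\kappa$ on $[-L,L]$. Hence, for $\theta\in K_m$,
$$\mathbb E\big[\ell(x^\top\theta_m^*,y)-\ell(x^\top\theta,y)\big]\ge\frac{c_0^2}{2\kappa}\|\theta-\theta_m^*\|_{\mathbf E}^2.$$
At $\theta=\tilde\theta$, the left side is at most twice the supremum in (i) with $g(\cdot,y)=\ell(\cdot,y)-\ell(0,y)$.

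(iii) By (4), a $(c_0\tau/2)$-net of $K_{M+1}$ in $\|\cdot\|_{\mathbf E}$ is a $\tau$-net in $|\cdot|_Z$. Lemma E.3, together with (1) and (3), gives such a net of log-cardinality $O(W^2/\tau^2)$. The volume bound gives one of log-cardinality $O(d\log(2/\tau))$. ∎

**Lemma B.2 (Selection and pessimism).**

(i) Suppose some $\theta_0\in\mathcal F$ has $|\theta_0-\theta^*|_Z\le\beta$, and $|\Psi(v)-v^\top\theta^*|\le\tau$ on $V(\mathcal F)$. Then $\hat\theta=\texttt{Select}(\mathcal F,\Psi)$ satisfies $|\hat\theta-\theta^*|_Z\le3\beta+2\tau$.

(ii) If $|\hat\theta-\theta^*|_Z\le29\tau$ and $\xi_{M+1}\le\tau/2$, then the policy (2) is $\varepsilon$-optimal.

*Proof.* (i) The objective of $\texttt{Select}$ is at most $\beta+\tau$ at $\theta_0$, and hence also at $\hat\theta$. The test vector for this pair gives $|\hat\theta-\theta_0|_Z\le2\beta+2\tau$. Apply the triangle inequality.

(ii) We have $\theta^*\in\mathcal C$. By (4), every $\theta\in\mathcal C$ satisfies $\|\theta-\theta^*\|_{\mathbf E}\le59\tau/c_0\le D^{-1/2}$. Therefore
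$$\phi_{\hat\pi}^\top\theta^*\ge\min_{\theta\in\mathcal C}\phi_{\hat\pi}^\top\theta\ge\min_{\theta\in\mathcal C}\phi_{\pi^*}^\top\theta\ge\phi_{\pi^*}^\top\theta^*-\sqrt{C^*/D},$$
and $\sqrt{C^*/D}\le\varepsilon$. ∎

### B.2 Estimation of Linear Functionals

In this subsection $Z$ is fixed, and all probabilities are conditional on it.

**Lemma B.3 (Single task).** For every $t\ge1$, one can compute from $2t$ samples of task $m$ estimates $\psi_{m,t}(v)$ such that, for each $v\in V$,
$$\mathbb E\big(\psi_{m,t}(v)-v^\top\theta_m^*\big)^2\lesssim W^2/t+\xi_m^2.$$

*Proof.* Compute the estimator $\tilde\theta$ of Lemma B.1(ii) from the first $t$ samples. Denote the other samples by $(x_i,y_i)_{i\le t}$.

**Step 1: Choosing weights.** Put $\Gamma=c_0^{-2}$. Let $\gamma\in[-\Gamma,\Gamma]^t$ minimize
$$B(\gamma)=\max_{\Delta\in2K_m}\Big\{v^\top\Delta-\frac1t\sum_i\gamma_ix_i^\top\Delta\Big\}.$$
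These weights do not depend on any labels. The objective is bilinear on compact convex sets, so the minimax theorem gives
$$B(\gamma)=\max_{\Delta\in2K_m}\Big\{v^\top\Delta-\frac\Gamma t\sum_i|x_i^\top\Delta|\Big\}.$$
By (4) and (1), $v^\top\Delta\le|\Delta|_Z\le\Gamma\,\mathbb E_{P_m}|x^\top\Delta|+\xi_m$. Since $B(\gamma)\ge0$, Lemma B.1(i) yields $\mathbb EB(\gamma)^2\lesssim W^2/t+\xi_m^2$.

**Step 2: Debiasing.** Let $\omega_i=\gamma_i/\mu'(x_i^\top\tilde\theta)$, so that $|\omega_i|\le\Gamma\kappa$. Define
$$\psi_{m,t}(v)=v^\top\tilde\theta+\frac1t\sum_i\omega_i\big(y_i-\mu(x_i^\top\tilde\theta)\big).$$
Put $\Delta=\theta_m^*-\tilde\theta\in2K_m$ and $\zeta_i=y_i-\mu(x_i^\top\theta_m^*)$. Taylor's theorem gives
$$\psi_{m,t}(v)-v^\top\theta_m^*=\Big(\frac1t\sum_i\gamma_ix_i^\top\Delta-v^\top\Delta\Big)+\frac1t\sum_i\omega_i\zeta_i+\frac1t\sum_i\omega_iR_i,$$
where $|R_i|\le(x_i^\top\Delta)^2$.

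**Step 3: Bounding the three terms.** The first term has absolute value at most $B(\gamma)$, because $K_m$ is symmetric.

Given $\tilde\theta$ and the features, the $\zeta_i$ are independent and centered. So the second term has second moment at most $\Gamma^2\kappa^2/t$.

The features $x_i$ are independent of $\Delta$. By Jensen's inequality, (1) and Lemma B.1(ii), the third term has second moment at most
$$\Gamma^2\kappa^2\,\mathbb E(x_1^\top\Delta)^4\lesssim\mathbb E\|\Delta\|_{\mathbf E}^4\lesssim W^2/t.\qquad∎$$

**Lemma B.4 (Mixture of tasks).** There is $c_1\in(0,1/2]$, depending only on the regularity constants, with the following property. Let $\nu\in\mathbb R^{M+1}\setminus\{0\}$ be known, and let $\eta,\delta'\in(0,1/2]$. Suppose
$$\bar\xi:=\Big(\sum_m\frac{|\nu_m|}{\|\nu\|_1}\xi_m^2\Big)^{1/2}\le c_1\eta.$$
Then $O(W^2\eta^{-2}\log^2(W/\eta)\log(1/\delta'))$ samples from the tasks in the support of $\nu$ give estimates $\Psi(v)$ such that, for each $v\in V$,
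$$\mathbb P\Big(\Big|\Psi(v)-\sum_m\nu_mv^\top\theta_m^*\Big|>\|\nu\|_1\eta\Big)\le\delta'.$$
The same samples serve all $v$.

*Proof.* **Step 1: Defining the levels.** For $j=0,\dots,J$, define $Y_j$ as follows. Draw a task $m$ with probability $|\nu_m|/\|\nu\|_1$. With fresh samples from it, set
$$Y_0=\operatorname{sign}(\nu_m)\psi_{m,1}(v),\qquad Y_j=\operatorname{sign}(\nu_m)\big(\psi_{m,2^j}(v)-\psi_{m,2^{j-1}}(v)\big)\quad(j\ge1).$$
One copy of $Y_j$ costs at most $3\cdot2^j$ samples. Lemma B.3, together with (4) when $j=0$, gives $\mathbb EY_j^2\lesssim W^22^{-j}+\bar\xi^2$.

**Step 2: Summing the levels.** Average $2^{J-j}$ independent copies of $Y_j$, and let $Y$ be the sum of these averages over $j$. This costs at most $3(J+1)2^J$ samples, and
$$\operatorname{Var}Y\lesssim\sum_{j=0}^J2^{j-J}\big(W^22^{-j}+\bar\xi^2\big)\lesssim(J+1)W^22^{-J}+\bar\xi^2.$$
The expectations telescope to $\mathbb EY=\sum_m\nu_m\mathbb E\psi_{m,2^J}(v)/\|\nu\|_1$. By Lemma B.3 and Jensen's inequality, the squared bias of $Y$ as an estimate of $\sum_m\nu_mv^\top\theta_m^*/\|\nu\|_1$ is $O(W^22^{-J}+\bar\xi^2)$.

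For small enough $c_1$ and a suitable $2^J\asymp W^2\eta^{-2}\log(W/\eta)$, the mean squared error is at most $\eta^2/4$. The error then exceeds $\eta$ with probability at most $1/4$.

**Step 3: Boosting the confidence.** Let $\Psi(v)$ be $\|\nu\|_1$ times the median of an odd number, at least $8\log(1/\delta')$, of independent copies of $Y$. Hoeffding's inequality gives the claim. The sampling never depends on $v$. ∎

### B.3 Proof of the Upper Bound

Take $\eta=\tau/S$ and $p\asymp W^2\eta^{-2}\log(1/\delta)$. By Minkowski's inequality and Lemma B.1(i), $\|\bar\xi\|_{L_q}\lesssim W\sqrt{q/p}$ for $q\ge2$. Markov's inequality with $q\asymp\log(1/\delta)$ shows that $\bar\xi\le c_1\eta$ and $\xi_{M+1}\le\tau/2$ with probability at least $1-\delta/2$.

On this event, $|V(\mathcal N)|\le e^{2H}$. Apply Lemma B.4 with $\delta'=\delta e^{-2H}/2$. With conditional probability at least $1-\delta/2$, all estimates on $V(\mathcal N)$ are accurate to $\tau$. Lemma B.2 with $\beta=\tau$ then shows that $\hat\pi$ is $\varepsilon$-optimal. The total cost is
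$$N\lesssim S^2DW^2\log^2(SDW)\big(\min\{DW^2,d\log D\}+\log(1/\delta)\big).$$
This proves Theorem 1(a). ∎

### B.4 Proof of the Lower Bound

All our lower bounds use the following construction.

**Parameters.** Fix integers $h\ge1$ and $b\ge2$ with $h\le D/16$ and $hb\le d$. Split the first $hb$ coordinates into $h$ blocks of size $b$. Let $\mathcal U\subset\{0,1\}^d$ consist of the vectors with exactly one 1 in each block and zeros elsewhere. The target parameter is
$$\theta^*=\alpha u,\qquad\alpha=4/\sqrt{Dh},\qquad u\text{ uniform on }\mathcal U.$$
Thus $\|\theta^*\|_1\le1$ and $\|\theta^*\|_2^2=16/D$. Every $\Theta_m$ is the unit $\ell_1$ ball.

**Contexts and actions.** The action set is $\{0,1\}^d$. There are three contexts, with features
$$\phi(s_\pm,a)=\pm a,\qquad\phi(s_0,a)=\sqrt{C/h}\;a\,\mathbf 1\{a\in\mathcal U\}.$$
The target has contexts $s_+$ and $s_0$. Its samples are drawn at $s_+$, and $\rho$ is the point mass at $s_0$. Each source has the single context $s_+$ unless stated otherwise. A sample compares a uniform action $a$ with $\mathbf 1-a$, so $x$ is uniform on $\{\pm1\}^d$ in every task.

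**Checking the assumptions.** Assumption 2 holds with $L=1$, $B_x=\sqrt d$ and $B_\theta=1$. Since $1/6\le\mu'\le1/4$ on $[-1,1]$ and $\|x\|_{\psi_2}\le\sqrt{8/3}$, Assumption 3 holds with $\mathbf E=\mathbf I$, $C_1=1/6$, $C_2=1$ and $\rho_x=2$. Centering follows from the symmetry of $x$ and the evenness of $\mu'$.

At $s_0$, an action $a\in\mathcal U$ has reward $4\varepsilon\langle a,u\rangle/h$. All target rewards therefore lie in $[0,1]$, and $C^*=C$. An action at $s_0$ is $\varepsilon$-optimal exactly when it belongs to $\mathcal U$ and $\langle a,u\rangle\ge3h/4$.

**Lemma B.5 (Information bound).** Suppose each source parameter either equals $\pm\alpha u/S$ or does not depend on $u$. Suppose a learner draws at most $n$ target samples and at most $N'$ samples from sources of the first kind. If it is $\varepsilon$-optimal with probability at least $3/4$, averaged over $u$, then
$$n+N'/S^2\ge\frac{Dh\log b}{72}.$$

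*Proof.* Write $\operatorname{kl}$ for the Bernoulli relative entropy. For $0<z\le1/2$,
$$\operatorname{kl}(3/4,z)\ge\tfrac16\log(1/z).\tag{5}$$
Indeed, the difference of the two sides is decreasing on this interval and positive at $1/2$.

Let $Q$ be the joint law of $u$, the transcript and the output. Let $Q_0$ be this law when the labels of all $u$-dependent tasks are replaced by fair coins.

Under $Q_0$, the output is independent of $u$. For fixed $a\in\mathcal U$, the overlap $\langle a,u\rangle$ is $\operatorname{Bin}(h,1/b)$. By Chernoff's bound and (5), the success probability under $Q_0$ is at most $\min\{1/2,b^{-h/6}\}$. Data processing and (5) then give $\operatorname{KL}(Q\|Q_0)\ge h\log b/36$.

On the other hand, $\operatorname{kl}(\mu(t),1/2)\le t^2/8$. Each target sample contributes at most $2/D$ to the divergence, and each $u$-dependent source sample contributes at most $2/(DS^2)$. The chain rule gives $\operatorname{KL}(Q\|Q_0)\le2(n+N'/S^2)/D$. ∎

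To prove Theorem 1(b), set $\theta_m^*=\operatorname{sign}(\nu_m)\alpha u/S$. Give source $m$ the context $s_-$ if $\nu_m<0$. All source rewards then lie in $[0,1]$, the parameters have rank one, and $\sum_m\nu_m\theta_m^*=\theta^*$.

Take $h=\lfloor\min\{d/2,D/16\}\rfloor$ and $b=\lfloor d/h\rfloor\ge\max\{2,8d/D\}$. Lemma B.5 with $N'=N$ gives the claim. ∎

## Appendix C: Proof of Theorem 2

### C.1 Uniform Sampling

**Step 1: Estimating the sources.** Take $\eta=\tau/S$ and $p\asymp W^2\eta^{-2}\log(2M/\delta)$. By Lemma B.1(i) and a union bound, with probability at least $1-\delta/3$ we have $\xi_m\le c_1\eta$ for all $m\in[M+1]$.

Apply Lemma B.4 to each coordinate vector $e_m$, $m\in[M]$, with $\delta'=\delta e^{-2H}/(3M)$. Except with further probability $\delta/3$,
$$|\Psi_m(v)-v^\top\theta_m^*|\le\tau/S\qquad\text{for all }m\in[M],\ v\in V(\mathcal N).$$
The total cost is $\tilde O(MS^2D\min\{d,D\})$. We work on these events from now on.

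**Step 2: A good point remains.** Choose $\theta_0\in\mathcal N$ with $|\theta_0-\theta^*|_Z\le\tau$. This point is kept, as the choice $\nu'=\nu$ shows. By maximality, $\mathcal F$ contains a point within $9\tau$ of $\theta^*$.

**Step 3: Few points remain.** Define the seminorm $|\Delta|_{\mathcal N}=\max_{v\in V(\mathcal N)}|v^\top\Delta|$. It is at most $|\Delta|_Z$, with equality for differences of net points.

For $\theta\in\mathcal F$, let $\nu'$ be the vector that caused it to be kept, and put $\theta^\circ=\sum_m\nu'_m\theta_m^*$. Then $|\theta-\theta^\circ|_{\mathcal N}\le3\tau$. The points $\theta^\circ$ are therefore $2\tau$-separated in this seminorm. They lie in a subspace of dimension at most $k$, and (4) gives $|\theta^\circ|_{\mathcal N}\lesssim1$. The volume bound, applied modulo the kernel of the seminorm, gives $\log|\mathcal F|\le H'$ for a deterministic $H'\asymp k\log D$.

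**Step 4: Using the target.** Condition on all source data. Apply Lemma B.4 to $e_{M+1}$ with accuracy $\tau$ and $\delta'=\delta e^{-2H'}/3$. This uses $\tilde O(kD)$ target samples. Except with probability $\delta/3$, all estimates on $V(\mathcal F)$ are accurate to $\tau$. Lemma B.2 with $\beta=9\tau$ proves part (a). ∎

### C.2 Learning without Sources

Run Algorithm 1 with the target as its only source and $\nu=1$. Theorem 1(a) gives the bound $\tilde O(D\min\{d,D\})$.

For maximum likelihood, draw $p\asymp DW^2\log(1/\delta)$ reference features from the target. Compute $\hat\theta$ from $t\asymp D^2W^2\log(1/\delta)$ further samples. By Lemma B.1 and Markov's inequality, $\xi_{M+1}\le\tau/2$ and $\|\hat\theta-\theta^*\|_{\mathbf E}\le c_0\tau$ with probability at least $1-\delta$. Then (4) gives $|\hat\theta-\theta^*|_Z\le2\tau$, and Lemma B.2(ii) applies. ∎

## Appendix D: Proof of Theorem 3

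A learner that succeeds without knowing $\nu$ also succeeds when $\nu=Se_1$ is known. So the bound of Theorem 1(b) still holds. For the other two bounds we use the construction of Section B.4.

### D.1 Target Samples

Take $h=\lfloor\min\{k/2,D/16\}\rfloor$ and $b=\lfloor k/h\rfloor$. Set $\theta_m^*=e_m$ for $m\le k$, and set the other source parameters to zero. Assumption 1 holds with $\nu_m=\alpha u_m$ for $m\le k$ and $\nu_m=0$ otherwise, and $\|\nu\|_1\le1\le S$. No source depends on $u$. Lemma B.5 with $N'=0$ proves part (a). ∎

### D.2 Source Samples

Take
$$h=\big\lfloor\min\{\sqrt{d/2},D/16\}\big\rfloor,\qquad b=\lfloor d/h\rfloor,\qquad R=b/h,\qquad N'=\lfloor20N/M\rfloor.$$
Then $R\ge\max\{2,d/D^2\}$. It suffices to show that no successful learner satisfies
$$n+N'/S^2\le\frac{Dh\log R}{120}.\tag{6}$$
Suppose that one does.

**Step 1: Finding a neglected source.** Give each task an infinite list of independent samples, which the learner reads in order. Let $\mathbb P_0$ be the law under which all labels are fair coins. Under this law, some source $m$ is sampled at most $N/M$ times in expectation. Let $\mathcal E$ be the event that it is sampled more than $N'$ times. Markov's inequality gives $\mathbb P_0(\mathcal E)\le1/20$.

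Now set $\theta^*=\alpha u$ and $\theta_m^*=\alpha u/S$, with all other source parameters zero. This instance has rank one and $\nu=Se_m$. Let $\bar{\mathbb P}$ be the resulting law, averaged over $u$.

**Step 2: Bounding the detection probability.** Consider the first $n$ target samples together with the first $N'$ samples of source $m$. Let $\chi^2$ be the chi-square divergence of their joint law under $\bar{\mathbb P}$ from their joint law under $\mathbb P_0$.

The likelihood ratio of one target sample is
$$\mathcal L_u=1+(2y-1)\tanh(\alpha x^\top u/2).$$
Fix $u,u'\in\mathcal U$ and let $j=\langle u,u'\rangle$. Write $x^\top u=X_0+X_1$ and $x^\top u'=X_0+X_2$, where $X_0,X_1,X_2$ are independent sums of $j$, $h-j$ and $h-j$ signs. The function $g(z)=\mathbb E\tanh(\alpha(z+X_1)/2)$ is odd and $(\alpha/2)$-Lipschitz. Hence
$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=1+\mathbb Eg(X_0)^2\le e^{\alpha^2j/4}.$$
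The same bound holds for a source sample, with $\alpha/S$ in place of $\alpha$.

Put $\lambda=\alpha^2(n+N'/S^2)/4$. By (6), $\lambda\le(\log R)/30$. For independent uniform $u,u'$, the overlap is $\operatorname{Bin}(h,1/b)$. Therefore
$$1+\chi^2\le\mathbb Ee^{\lambda\langle u,u'\rangle}=\Big(1+\frac{e^\lambda-1}{b}\Big)^h\le\exp\Big(\frac{R^{1/30}-1}{R}\Big)\le e^{1/30},$$
where the last step uses $R^{1/30}-1\le(R-1)/30$. The total variation distance is at most $\frac12\sqrt{\chi^2}<1/10$.

**Step 3: Truncating the learner.** The event $\mathcal E$ is determined by the samples considered in Step 2, the lists of the other sources, and the learner's own randomness. The last two are independent of the first and have the same law under $\mathbb P_0$ and $\bar{\mathbb P}$. Thus $\bar{\mathbb P}(\mathcal E)\le1/20+1/10$.

Modify the learner so that it stops and outputs an arbitrary policy whenever it would request sample $N'+1$ from source $m$. Under $\bar{\mathbb P}$, the modified learner is $\varepsilon$-optimal with probability at least $0.9-0.15=3/4$. Lemma B.5 gives $n+N'/S^2\ge Dh\log b/72$. Since $b\ge R\ge2$, this contradicts (6) and proves part (b). ∎

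## Appendix E: Important Lemmas

**Lemma E.1 (Sub-Gaussian comparison; Talagrand, 1987).** Let $Y\in\mathbb R^d$ be centered with $\|Y\|_{\psi_2}\le\varrho$. For every seminorm $F$ and every $q\ge1$,
$$\|F(Y)\|_{L_q}\le c\varrho\sqrt q\;\mathbb EF(G).$$
This form follows from Theorems 8.5.5 and 8.6.1 of Vershynin (2018).

**Lemma E.2 (Pisier's inequality; Pisier, 1989, Theorem 2.5, with John's theorem).** Let $\|\cdot\|$ be any norm on $\mathbb R^d$. Let $f:\mathbb R^d\to\mathbb R^d$ satisfy $\mathbb E\|f(G)\|^2<\infty$, and put $\mathbf A=\mathbb E[f(G)G^\top]$. Then
$$\big(\mathbb E\|\mathbf AG\|^2\big)^{1/2}\le c\log(2d)\big(\mathbb E\|f(G)\|^2\big)^{1/2}.$$

**Lemma E.3 (Sudakov's inequality; Vershynin, 2018, Section 7.4).** Every subset of $T\subset\mathbb R^d$ that is $\beta$-separated in Euclidean norm has log-cardinality at most $c\,w(T)^2/\beta^2$.

**Lemma E.4 (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $(x_i,y_i)_{i\le t}$ be i.i.d., and let $\sigma_i$ be independent signs. Suppose $g(\cdot,y)$ is 1-Lipschitz and $g(0,y)=0$. For every bounded set $T$ and every $q\ge1$,
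$$\Big\|\sup_{\Delta\in T}\Big|\sum_i\big(g(x_i^\top\Delta,y_i)-\mathbb Eg(x_i^\top\Delta,y_i)\big)\Big|\Big\|_{L_q}\le4\Big\|\sup_{\Delta\in T}\Big|\sum_i\sigma_ix_i^\top\Delta\Big|\Big\|_{L_q}.$$
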